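# Beyond Greedy Allocation: Priced Frontier Rounding for Peer-Referral Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-referral programs must divide a limited supply of vouchers among participants and across rounds. Generative Frontier Planning (Kong et al. 2026) does this with a structured value function, and its greedy allocation is a $(1-1/e)$-approximation for each fixed round budget. We determine the optimal ratio for this problem. When $s$ of the $r$ remaining vouchers are spent and the discount factor is $\gamma$, our deterministic method, Priced Frontier Rounding (PFR), achieves

$$1-\frac1e\cdot\frac{\gamma(r-s)}{s+\gamma(r-s)}-\varepsilon\;\ge\;1-\frac1e+\frac{s}{er}-\varepsilon$$

with no additional assumption. Improving the first expression by a constant is NP-hard, even for Poisson referral capacities. When the planner also chooses the round budget and the value weights are nondecreasing in the budget, PFR achieves $6/7-\varepsilon$. A variant obtains at least $2/3$ of the optimal adaptive policy's value over the whole recruitment process, up to the error of the value function.

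## 1 Introduction

Public health agencies often reach underserved populations by asking participants to pass vouchers to their peers (Heckathorn 1997). Each voucher may bring in one recruit, who may later bring in others. An agency with a fixed budget must therefore weigh immediate recruitment against the quality of the next *frontier* of referrers.

Pan et al. (2026) studied this trade-off with a surrogate that values a frontier by its size. Kong et al. (2026) introduced Generative Frontier Planning (GFP), whose value function also depends on who is in the frontier. Their main guarantee, Proposition 2 of that paper, is that marginal greedy attains $1-1/e$ of the best allocation of a given round budget. The curvature algorithm of Sviridenko, Vondrák, and Ward (2017) improves this worst case only slightly. When 100 of 200 vouchers are spent without discounting, it raises the ratio from $0.632$ to $0.636$.

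Referral has more structure than these analyses use. A voucher affects the future only if it succeeds now. Vouchers that usually succeed are hard to coordinate, but they earn an immediate reward. Vouchers that usually fail earn little, but their future value is close to a concave function. One frontier can contain both kinds, and they compete for the same budget.

We propose Priced Frontier Rounding (PFR), which solves a concave program and then shifts mass toward likely vouchers before rounding. In the example above, it achieves $0.816$. Our contributions are:

1. We give the optimal polynomial-time ratio for the intra-round problem of GFP, as a function of the discount factor and the fraction of the budget spent (Propositions 1 and 2).
2. We give a $(6/7-\varepsilon)$-approximation for choosing the round budget and the allocation together, when the value weights are nondecreasing. Without any condition on the weights, beating $1-1/e$ is NP-hard (Proposition 3).
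3. We give a guarantee against the optimal multi-round policy whose factor, $2/(2+\gamma)$, does not decay with the number of rounds (Proposition 4).

## 2 Problem Formulation

We use the model of Kong et al. (2026). Write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $|\mathbf k|$ for the sum of the entries of a vector.

**State and action.** A state consists of a remaining budget $r$, initially $B$, and a frontier $\mathcal F=\{\mathbf z_1,\dots,\mathbf z_n\}$ of covariate vectors. An action is an allocation $\mathbf k\in\mathbb N^n$ with $|\mathbf k|\le r$. Participant $i$ has a random capacity $C_i$, whose law depends on $\mathbf z_i$, and recruits $\min\{k_i,C_i\}$ peers. Their covariates are i.i.d. from $G(\cdot\mid\mathbf z_i)$, and participants act independently. The recruits form the next frontier $\mathcal F'$, and the budget drops by $|\mathbf k|$.

**Policy and objective.** The value $V^\pi$ of a policy is its expected number of recruits, discounted by $\gamma\in(0,1]$ per round. The optimal value is $V^\star$.

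**Structured value function.** GFP approximates $V^\star$ by

$$V_\phi(r,\mathcal F)=\sum_{j=1}^d w_j(r)\Big[1-\exp\Big(-\sum_{\mathbf z\in\mathcal F}h_j(\mathbf z)\Big)\Big],$$

where $h_j\ge0$, $w_j(r)\ge0$, and $\sum_jw_j(r)=r$. Define

$$p_i(\ell)=\mathbb P(C_i\ge\ell),\qquad \alpha_{ij}=\mathbb E_{\mathbf z\sim G(\cdot\mid\mathbf z_i)}\big[e^{-h_j(\mathbf z)}\big],\qquad \tau_{ij}(k)=\mathbb E\big[\alpha_{ij}^{\min\{k,C_i\}}\big].$$

**Intra-round allocation.** For a round budget $s\in[r]$ and any $\mathbf k\in\mathbb N^n$, let

$$A(\mathbf k)=\sum_i\sum_{\ell=1}^{k_i}p_i(\ell),\qquad U_s(\mathbf k)=\gamma\sum_jw_j(r-s)\Big(1-\prod_i\tau_{ij}(k_i)\Big).$$

The first quantity is the expected immediate reward. By independence, the second equals $\gamma\,\mathbb E[V_\phi(r-s,\mathcal F')]$ (Kong et al. 2026, Proposition 1, whose proof does not need $|\mathbf k|=s$). Put

$$f_s=A+U_s,\qquad \mathrm{OPT}_s=\max_{|\mathbf k|=s}f_s(\mathbf k).$$

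Spending nothing has value zero, so the Bellman backup of $V_\phi$ is $\max_{s\in[r]}\mathrm{OPT}_s$.

**Conventions.** The guarantees of Propositions 1 and 3 hold for arbitrary capacity laws and arbitrary $\alpha_{ij}\in(0,1]$, so they cover the learned estimates of $\alpha_{ij}$ used in GFP. Polynomial time means polynomial in $n,d,r,1/\varepsilon$ and the bit length of the data. We treat $\exp$ and $\ln$ as exact, since errors from polynomial precision can be absorbed in $\varepsilon$. Let $p_{\max}=\max_ip_i(1)$. We assume $p_{\max}>0$, as otherwise every action has value zero. Note that $\mathrm{OPT}_s\ge p_{\max}$.

## 3 Proposed Method

PFR has three parts. Section 3.1 rewrites the objective in terms of individual vouchers. Section 3.2 allocates a fixed round budget. Section 3.3 lets the round budget vary and derives the multi-round guarantee. Appendix A lists the algorithms, and Appendix B contains the proofs.

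### 3.1 Voucher-Level Structure and the Rounding Bottleneck

Fix $s$ and let $E=[n]\times[s]$, where $v=(i,\ell)$ stands for the $\ell$-th voucher of participant $i$. Define

$$p_v=p_i(\ell),\qquad \rho_{vj}=1-\frac{\tau_{ij}(\ell)}{\tau_{ij}(\ell-1)},\qquad \omega_j=\gamma w_j(r-s),\qquad W=\sum_j\omega_j=\gamma(r-s).$$

For $\mathbf y\in[0,1]^E$, put

$$\bar U(\mathbf y)=\sum_j\omega_j\Big(1-\prod_{v\in E}(1-\rho_{vj}y_v)\Big).$$

If $|\mathbf k|=s$ and $\mathbf y$ is the indicator of $\{(i,\ell):\ell\le k_i\}$, then $\mathbf p\cdot\mathbf y=A(\mathbf k)$ and $\bar U(\mathbf y)=U_s(\mathbf k)$.

The structural fact behind our results is

$$\rho_{vj}\le p_v. \tag{1}$$

That is, a voucher's effect on any feature is at most its immediate reward (Lemma 1).

Since $\bar U$ is not concave, we optimize surrogates of the form

$$L[g](\mathbf x)=\sum_j\omega_j\Big(1-\exp\Big(-\sum_vg(\rho_{vj})\,x_v\Big)\Big)$$

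over $\mathcal P=\{\mathbf x\in[0,1]^E:|\mathbf x|=s\}$. These are concave for every function $g$. We use two families,

$$g^\times_c(\rho)=-\ln(1-c\rho),\qquad g^+_m(\rho)=\min\Big\{\frac{\rho}{1+m-\rho},\,-\ln(1-\rho)\Big\}.$$

At integral points, the first retains a fraction $c$ of the future value, and the second loses at most $Wm/e$ (Lemma 4). Two difficulties remain.

**(C1) Small immediate rewards.** The optimal allocation may have $A(\mathbf k)$ far below $s$. Its immediate reward then cannot offset the loss of a $1/e$ fraction of the future value.

**(C2) Uneven cost of rounding.** A more accurate surrogate can be rounded without loss if likely vouchers receive extra mass. That mass must be taken from other vouchers or from later rounds.

### 3.2 Optimal Intra-Round Allocation

Define

$$\kappa=\frac{W}{s+W}=\frac{\gamma(r-s)}{s+\gamma(r-s)},\qquad\beta=\frac\kappa e.$$

To address (C1), we mix the two surrogates. For a level $m\ge0$, let

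$$g_m=\kappa\,g^\times_{1-1/e}+(1-\kappa)\,g^+_m,\qquad H_m(\mathbf x)=(1-\beta)\,\mathbf p\cdot\mathbf x+\beta ms+L[g_m](\mathbf x). \tag{2}$$

PFR maximizes the minimum of $H_m(\mathbf x)$ over a grid of levels.

To address (C2), we attach a voucher price and a scaling factor to each level:

$$\lambda_m=\Big(1+\frac{W}{es}\Big)m,\qquad \sigma_m(p)=\kappa\Big(1-\frac{1-p}{e}\Big)+\frac{1-\kappa}{1+m-p}.$$

Vouchers whose immediate reward covers the price are taken in full, and the others are rescaled:

$$y_v(m)=\begin{cases}1,&p_v\ge\lambda_m,\\ \min\{1,\sigma_m(p_v)\,x_v\},&p_v<\lambda_m.\end{cases} \tag{3}$$

PFR raises $m$ until the total mass crosses $s$, interpolates between the last two vectors, and rounds.

**Proposition 1 (Intra-round guarantee).** *For every state, every $s\in[r]$, and every $\varepsilon>0$, Algorithm 1 deterministically computes in polynomial time an allocation with $|\mathbf k|=s$ and*

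$$f_s(\mathbf k)\ge\Big(1-\frac\kappa e-\varepsilon\Big)\mathrm{OPT}_s.$$

Because $\kappa\le1-s/r$, the ratio exceeds $1-1/e$ on every instance once $\varepsilon<s/(er)$. The dependence on $\kappa$ is best possible.

**Proposition 2 (Matching hardness).** *Fix rational $\gamma\in(0,1]$, rational $\kappa_0\in(0,1)$, and $\varepsilon>0$. It is NP-hard to approximate $\mathrm{OPT}_s$ within $1-\kappa_0/e+\varepsilon$ on instances with $\kappa\le\kappa_0$. This holds even when all capacities have the same Poisson law and $w_j(t)=t/d$.*

### 3.3 Cross-Round Selection and Multi-Round Performance

The planner is free to spend more than $s$ vouchers. Since a voucher yields at most one recruit, taking one from the future should cost at most $\gamma$. For $a\ge1$ and $s\le|\mathbf k|\le r$, we therefore use the score

$$\Gamma_s(\mathbf k)=aA(\mathbf k)+\big(U_s(\mathbf k)-\gamma(|\mathbf k|-s)\big)_+. \tag{4}$$

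Algorithm 2 has parameters $(a,c)$. For each $s$, it optimizes the surrogate built from $g_c^\times$ and buys the mass needed for rounding at price $\gamma$. It returns the candidate with the highest score.

**Proposition 3 (Complete planning step).** *Suppose each $w_j$ is nondecreasing. Algorithm 2 with $(a,c)=(1,6/7)$ computes in polynomial time a feasible action with*

$$f_{|\mathbf k|}(\mathbf k)\ge\Big(\frac67-\varepsilon\Big)\max_{s\in[r]}\mathrm{OPT}_s.$$

*For unrestricted weights, it is NP-hard to approximate $\max_s\mathrm{OPT}_s$ within $1-1/e+\varepsilon$, for every fixed $\varepsilon>0$.*

The condition on the weights can be built into the model, for example by writing $\mathbf w(r)$ as a cumulative sum of $r$ softmax vectors.

A guarantee that loses a constant fraction of the future value decays geometrically when applied round after round. With $c=1$, Algorithm 2 charges its entire rounding loss to the immediate reward. Such losses add across rounds instead of multiplying.

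**Proposition 4 (Multi-round guarantee).** *Suppose the $\alpha_{ij}$ are exact and $|V_\phi-V^\star|\le\delta$ on all states whose budget and frontier size are at most $B$. Let $\pi$ run Algorithm 2 with $(a,c)=(1+\gamma/2,\,1)$ in every round. For every initial frontier $\mathcal F_0$,*

$$V^\pi(B,\mathcal F_0)\ge\frac{2}{2+\gamma}\Big(V^\star(B,\mathcal F_0)-(2\gamma\delta+\varepsilon)\sum_{t=0}^{B-1}\gamma^t\Big).$$

Proposition 4 does not require monotone weights.

## 4 Related Work

**Adaptive peer-referral recruitment.** The model, the product formula for $U_s$, and the diminishing-returns property are due to Kong et al. (2026). Pan et al. (2026) prove that greedy maximizes the immediate reward. They also bound multi-round error relative to the best policy that is greedy within rounds, whereas Proposition 4 compares with all policies. Neoh et al. (2026) study referrals from a mechanism-design perspective.

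**Submodular plus linear maximization.** The factor $1-1/e$ goes back to Nemhauser, Wolsey, and Fisher (1978). The closest general result is that of Sviridenko, Vondrák, and Ward (2017). Up to an arbitrarily small error, it gives $A(\mathbf k^\star)+(1-1/e)U_s(\mathbf k^\star)$ for an optimal allocation $\mathbf k^\star$. This would imply Proposition 1 if every voucher succeeded. In general, $U_s/A$ can approach $W$, and the resulting ratio is only $1-W/(e(1+W))$. We replace $1+W$ by $s+W$. Soma and Yoshida (2017) give another instance-dependent refinement of curvature.

**Coverage beyond $1-1/e$.** Barman, Fawzi, and Fermé (2021) obtain the tight ratio $(1-e^{-p})/p$ for probabilistic coverage with a common success probability $p$. Fahrbach, Liaee, and Zadimoghaddam (2026) accelerate that approach. The observation that small probabilities make rounding easier comes from this line of work, but its ratio returns to $1-1/e$ as $p\to1$. We allow arbitrary, unequal probabilities. For constant $d$, multi-objective discretization gives approximation schemes with running time exponential in $d$ (see Mittal and Schulz 2013). Our algorithms are polynomial in $d$.

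**Relaxation and rounding.** We use pipage rounding (Ageev and Sviridenko 2004; Calinescu et al. 2011) and exponential concave surrogates for coverage (Dughmi, Roughgarden, and Yan 2011). Interpolating between solutions at neighboring prices follows Jain and Vazirani (2001). The telescoping step in Proposition 4 is standard (Singh and Yee 1994). Our additions are the use of (1), the additive surrogate $g_m^+$, and the reward-dependent rescaling.

## 5 Comparison of Guarantees

Our results are theoretical, and we report no experiments. Table 1 evaluates the worst-case ratios at the total budget used by Kong et al. (2026).

| Round budget $s$ | 20 | 50 | 100 | 150 | 180 |
|---|---|---|---|---|---|
| Greedy bound (Kong et al.) | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Curvature bound (Sviridenko et al.) | 0.634 | 0.635 | 0.636 | 0.639 | 0.650 |
| **PFR (Proposition 1)** | **0.669** | **0.724** | **0.816** | **0.908** | **0.963** |

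*Table 1: Guarantees for $r=200$ and $\gamma=1$, omitting $\varepsilon$.*

**Greedy does not attain the optimal ratio.** Let $\gamma=1$, $s\ge2$, $r=s+1$, and $d=s$, with uniform weights. Participant $i\in[s]$ has capacity one, $\alpha_{ii}=\xi$, and $\alpha_{ij}=1$ for $j\ne i$. One further participant has capacity one with probability $q$, capacity zero otherwise, and $\alpha=\xi$ for every feature.

Take $q$ slightly above $(s+1)/(2s)$ and let $\xi\to0$. Greedy first serves the extra participant, because $2q>1+1/s$, and then serves $s-1$ of the others. Its value is $2q+(s-1)(1+(1-q)/s)$, while $\mathrm{OPT}_s=s+1$. As $q$ decreases to $(s+1)/(2s)$, the loss tends to $(1-s^{-2})/2\ge3/8$. Proposition 1 permits a loss of only $1/e<3/8$, up to the $\varepsilon$ term.

## 6 Conclusion and Path Forward

The approximation threshold for intra-round allocation in GFP is $1-\kappa/e$. Paying for rounding with later vouchers also gives $6/7$ for the complete planning step under monotone weights, and at least $2/3$ across rounds under an accurate value function. We do not claim that these last two constants are optimal. Determining the best constants, removing the accuracy assumption, and testing PFR on recruitment data remain open.

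## 7 Ethical Considerations

PFR moves vouchers toward participants who are predicted to recruit successfully, which could disadvantage less connected groups. Its guarantees concern recruitment counts under the given model. They do not address equity or model error, both of which need separate assessment before use.

## Appendix A: Algorithms

Let $\mathbf k^{\mathrm{top}}$ be the allocation that takes the $r$ largest of the numbers $p_i(\ell)$, breaking ties toward smaller $\ell$.

**Algorithm 1: PFR for a fixed round budget $s$**

1. If $s=r$, return $\mathbf k^{\mathrm{top}}$.
2. Set $N=\lceil2r/\varepsilon\rceil$ and $m_t=t\,p_{\max}/N$ for $t=0,\dots,N$.
3. Find $\mathbf x\in\mathcal P$ maximizing $H(\mathbf x)=\min_tH_{m_t}(\mathbf x)$ to within $\varepsilon p_{\max}/2$.
4. Form $\mathbf y^t=\mathbf y(m_t)$ by (3), and find $t$ with $|\mathbf y^t|\ge s\ge|\mathbf y^{t+1}|$.
5. Let $\mathbf y$ be a convex combination of $\mathbf y^t$ and $\mathbf y^{t+1}$ with $|\mathbf y|=s$.
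6. Round $\mathbf y$ by Lemma 2 with $(a,b)=(1,0)$, and return the result.

**Algorithm 2: PFR with cross-round selection, parameters $(a,c)$**

1. For each $s\in[r]$:
   - Find $\mathbf x\in\mathcal P$ maximizing $c\,\mathbf p\cdot\mathbf x+L[g_c^\times](\mathbf x)$ to within $\varepsilon p_{\max}$.
   - Set $y_v=1$ if $ap_v\ge\gamma$. Otherwise set $y_v=\min\{1,\sigma(p_v)x_v\}$, where $\sigma(p)=\frac{\gamma-cp}{\gamma-ap}$.
   - Round $\mathbf y$ to $\mathbf k$ by Lemma 2 with $b=\gamma$.
   - Set $\mathbf k_s=\mathbf k$ if $|\mathbf k|\le r$, and $\mathbf k_s=\mathbf k^{\mathrm{top}}$ otherwise.
2. Return the $\mathbf k_s$ with the largest $\Gamma_s(\mathbf k_s)$.

Both algorithms maximize concave functions with explicit supergradients over $\mathcal P$. Lemma 1 gives $1-\rho_{vj}\ge\alpha_{\min}$, where $\alpha_{\min}=\min_{i,j}\alpha_{ij}$. The supergradient entries therefore lie in $[0,\,1+W\ln(1/\alpha_{\min})]$, and the ellipsoid method reaches the required accuracy in polynomial time (Grötschel, Lovász, and Schrijver 1988). All other steps are explicit polynomial-time computations.

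## Appendix B: Proofs

Throughout, $\mathbf k^\star$ attains $\mathrm{OPT}_s$, and $\mathbf x^\star\in\mathcal P$ is the indicator of its vouchers.

### B.1 Auxiliary Lemmas

**Lemma 1 (Voucher effects).** *For $v=(i,\ell)$, we have $0\le\rho_{vj}\le(1-\alpha_{ij})p_v<1$. Both $p_v$ and $\rho_{vj}$ are nonincreasing in $\ell$.*

*Proof.* Drop the indices $i,j$. The $\ell$-th voucher matters only when $C\ge\ell$, so

$$\tau(\ell-1)-\tau(\ell)=p(\ell)\,\alpha^{\ell-1}(1-\alpha).$$

Also, $\tau(\ell-1)=\alpha^{\ell-1}\,\mathbb E[\alpha^{-(\ell-1-C)_+}]$. Hence

$$\rho=\frac{(1-\alpha)\,p(\ell)}{\mathbb E[\alpha^{-(\ell-1-C)_+}]}.$$

The survival probability $p(\ell)$ is nonincreasing in $\ell$. The denominator is at least one and nondecreasing in $\ell$. ∎

**Lemma 2 (Pipage rounding).** *The function $\bar U$ is concave on every segment whose endpoints are coordinatewise comparable. Given $\mathbf y\in[0,1]^E$ and $a,b\ge0$, one can compute in polynomial time an allocation with $\lfloor|\mathbf y|\rfloor\le|\mathbf k|\le\lceil|\mathbf y|\rceil$ and*

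$$aA(\mathbf k)+U_s(\mathbf k)-b|\mathbf k|\ \ge\ a\,\mathbf p\cdot\mathbf y+\bar U(\mathbf y)-b|\mathbf y|.$$

*Proof.* The Hessian of $\bar U$ has zero diagonal and nonpositive off-diagonal entries. Thus $\bar U$ is concave along nonnegative directions and convex along each direction $\mathbf e_v-\mathbf e_{v'}$.

While two coordinates $v,v'$ are fractional, move along $\pm(\mathbf e_v-\mathbf e_{v'})$ to the better endpoint in the cube. This preserves $|\mathbf y|$, does not decrease the right-hand side, and makes a coordinate integral. If one fractional coordinate remains, the right-hand side is affine in it, so set it to the better of $0$ and $1$.

This yields a set $S\subseteq E$. Let $k_i$ count the vouchers of participant $i$ in $S$. By Lemma 1, replacing them with $(i,1),\dots,(i,k_i)$ decreases neither $\mathbf p\cdot\mathbf y$ nor $\bar U(\mathbf y)$. ∎

**Lemma 3 (Rescaling).** *Let $0\le g(\rho)\le-\ln(1-\rho)$ on $[0,1)$, and let $\mathbf x,\mathbf y\in[0,1]^E$. Suppose that for each $v$, either $y_v=1$ or $\rho_{vj}y_v\ge g(\rho_{vj})x_v$ for all $j$. Then $\bar U(\mathbf y)\ge L[g](\mathbf x)$.*

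*Proof.* Write $\rho=\rho_{vj}$. If $y_v=1$, then $1-\rho y_v\le e^{-g(\rho)}\le e^{-g(\rho)x_v}$. Otherwise $1-\rho y_v\le e^{-\rho y_v}\le e^{-g(\rho)x_v}$. Multiply over $v$ and take the weighted sum over $j$. ∎

**Lemma 4 (Accuracy of the surrogates).** *Let $\rho_1,\dots,\rho_s\in[0,1)$ and $P=\prod_u(1-\rho_u)$. For $c\in[0,1]$ and $m\ge0$,*

$$1-e^{-\sum_ug_c^\times(\rho_u)}\ge c\,(1-P),\qquad 1-e^{-\sum_ug_m^+(\rho_u)}\ge1-P-\frac me.$$

*Proof.* The function $c\mapsto\prod_u(1-c\rho_u)$ is convex on $[0,1]$, so it is at most $1-c+cP$. This is the first inequality.

For the second, put $z_u=g_m^+(\rho_u)$ and $Z=\sum_uz_u$. Since $z_u\le\rho_u/(1+m-\rho_u)$, we have $0\le mz_u\le1$. We claim that

$$(1-\rho_u)e^{z_u}\ge1-mz_u.$$

If $z_u=-\ln(1-\rho_u)$, the left side equals one. Otherwise,

$$(1-\rho_u)e^{z_u}\ge(1-\rho_u)(1+z_u)=\frac{(1-\rho_u)(1+m)}{1+m-\rho_u}=1-mz_u.$$

Multiplying over $u$ gives $Pe^Z\ge\prod_u(1-mz_u)\ge1-mZ$. Therefore $e^{-Z}-P\le mZe^{-Z}\le m/e$. ∎

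### B.2 Proof of Proposition 1

If $s=r$, then $f_s=A$ and $\mathbf k^{\mathrm{top}}$ is optimal. Assume $s<r$, so that $0<\kappa<1$. The identity $(1-\kappa)W=\kappa s$ gives

$$\frac{(1-\kappa)Wm}{e}=\beta ms,\qquad(1-\kappa)(\lambda_m-m)=\beta m. \tag{5}$$

**Value of the relaxation.** By concavity of $z\mapsto1-e^{-z}$, then Lemma 4, then (5),

$$\begin{aligned}
L[g_m](\mathbf x^\star)&\ge\kappa\,L[g^\times_{1-1/e}](\mathbf x^\star)+(1-\kappa)\,L[g_m^+](\mathbf x^\star)\\
&\ge\kappa(1-1/e)\,U_s(\mathbf k^\star)+(1-\kappa)\big(U_s(\mathbf k^\star)-Wm/e\big)\\
&=(1-\beta)\,U_s(\mathbf k^\star)-\beta ms.
\end{aligned}$$

Thus $H_m(\mathbf x^\star)\ge(1-\beta)\mathrm{OPT}_s$ for every $m\ge0$. The point found in Step 3 therefore satisfies

$$H(\mathbf x)\ge(1-\beta)\,\mathrm{OPT}_s-\varepsilon p_{\max}/2. \tag{6}$$

**The future-value term.** The function $g^\times_{1-1/e}(\rho)/\rho$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. Its values at $0$ and $1$ are $1-1/e$ and $1$. Bounding it by its chord gives

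$$g^\times_{1-1/e}(\rho)\le\rho\Big(1-\frac{1-\rho}{e}\Big).$$

Together with the definition of $g_m^+$, this yields $g_m(\rho)\le\rho\,\sigma_m(\rho)$.

Suppose $y_v(m)<1$. Then $m>0$ and $y_v(m)=\sigma_m(p_v)x_v$. Since $\sigma_m$ is increasing and $\rho_{vj}\le p_v$, we get $g_m(\rho_{vj})x_v\le\rho_{vj}y_v(m)$ for all $j$. Both components of $g_m$ are at most $-\ln(1-\rho)$, so Lemma 3 gives

$$\bar U(\mathbf y(m))\ge L[g_m](\mathbf x). \tag{7}$$

**The immediate-reward term.** We claim that every voucher satisfies

$$(\lambda_m-p_v)\big(y_v(m)-x_v\big)\le\beta\,(p_v-m)\,x_v. \tag{8}$$

Write $p=p_v$ and $\lambda=\lambda_m$, and note that $\lambda\ge m$. If $p\ge\lambda$, then $y_v(m)=1$, so the left side is nonpositive and the right side is nonnegative.

Now let $p<\lambda$, which implies $m>0$. By Cauchy–Schwarz,

$$\Big(1-p+\frac{p^2}{m}\Big)(1-p+m)\ge(1-p+p)^2=1.$$

Using this to bound $1/(1+m-p)$ gives

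$$\sigma_m(p)-1\le(1-p)\cdot(-\beta)+p\cdot\frac{(1-\kappa)(p-m)}{m}.$$

The right side is a convex combination of two numbers. Each of them, multiplied by $\lambda-p>0$, is at most $\beta(p-m)$. For the first, this follows from $\lambda\ge m$. For the second, observe that

$$(\lambda-p)(p-m)=(\lambda-m)(p-m)-(p-m)^2\le(\lambda-m)(p-m),$$

and apply (5). Hence $(\lambda-p)(\sigma_m(p)-1)\le\beta(p-m)$. Since $y_v(m)-x_v\le(\sigma_m(p)-1)x_v$, inequality (8) follows.

Summing (8) over $v$ and using $|\mathbf x|=s$ gives

$$\mathbf p\cdot\mathbf y(m)\ge(1-\beta)\,\mathbf p\cdot\mathbf x+\beta ms+\lambda_m\big(|\mathbf y(m)|-s\big).$$

Put $F(\mathbf y)=\mathbf p\cdot\mathbf y+\bar U(\mathbf y)$. Adding (7), we obtain for every grid point

$$F(\mathbf y^t)\ge H(\mathbf x)+\lambda_{m_t}\big(|\mathbf y^t|-s\big). \tag{9}$$

**Meeting the budget.** As $m$ grows, $\lambda_m$ increases and $\sigma_m(p)$ decreases. Thus $\mathbf y^0\ge\dots\ge\mathbf y^N$ coordinatewise.

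At $m=0$, every coordinate equals one, so $|\mathbf y^0|=ns\ge s$. At $m=p_{\max}$, every voucher has $p_v<\lambda_m$ and $\sigma_m(p_v)\le1$, so $|\mathbf y^N|\le s$. The index $t$ in Step 4 therefore exists.

Write $\mathbf y=\mu\mathbf y^t+(1-\mu)\mathbf y^{t+1}$. Because $|\mathbf y|=s$,

$$\Delta:=\mu\big(|\mathbf y^t|-s\big)=(1-\mu)\big(s-|\mathbf y^{t+1}|\big)\in[0,s].$$

By the concavity statement of Lemma 2 and by (9),

$$F(\mathbf y)\ge H(\mathbf x)-(\lambda_{m_{t+1}}-\lambda_{m_t})\Delta\ge H(\mathbf x)-\frac{(s+W/e)\,p_{\max}}{N}\ge H(\mathbf x)-\frac{\varepsilon p_{\max}}2,$$

where the last step uses $s+W/e\le r$.

Lemma 2 returns an allocation with $|\mathbf k|=s$ and $f_s(\mathbf k)\ge F(\mathbf y)$. Combining this with (6) and $p_{\max}\le\mathrm{OPT}_s$ proves the proposition. ∎

### B.3 Proof of Proposition 2

We use the following theorem of Feige (1998), in the form stated by Ezra, Feldman, and Schlesinger (2023, Proposition 3.1). Fix $\xi\in(0,1/e)$. Given sets $T_1,\dots,T_n\subseteq[d]$ and an integer $s\le n$, it is NP-hard to distinguish between:

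- **Yes:** some $s$ of the sets cover $[d]$.
- **No:** any $s$ of the sets cover at most $(1-1/e+\xi)d$ elements.

We take $\xi$ rational. We may assume $s\ge1/\xi$, since smaller $s$ can be handled by enumeration.

**Construction.** Create one participant per set, with Poisson capacity of rate $\Lambda=\lceil\ln(1/\xi)\rceil$. Put

$$r=s+\Big\lfloor\frac{\kappa_0s}{\gamma(1-\kappa_0)}\Big\rfloor,\qquad w_j(t)=\frac td,\qquad \alpha_{ij}=\begin{cases}\xi,&j\in T_i,\\1-\xi/r,&j\notin T_i.\end{cases}$$

These values of $\alpha_{ij}$ arise when all recruits of participant $i$ share a covariate vector with $h_j=-\ln\alpha_{ij}$. The ratio $W/s$ lies below $\kappa_0/(1-\kappa_0)$ by at most $1/s$, so $\kappa_0-\xi\le\kappa\le\kappa_0$.

**Yes case.** Give one voucher to each member of a cover. Then $A\ge(1-\xi)s$. For $j\in T_i$, we have $\tau_{ij}(1)\le e^{-\Lambda}+\xi\le2\xi$. Hence

$$\mathrm{OPT}_s\ge(1-2\xi)(s+W).$$

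**No case.** An allocation of $s$ vouchers serves at most $s$ participants. A feature outside all of their sets has $\prod_i\tau_{ij}(k_i)\ge(1-\xi/r)^s\ge1-\xi$. Hence

$$\mathrm{OPT}_s\le s+(1-1/e+2\xi)W\le(1-\kappa_0/e+3\xi)(s+W).$$

For sufficiently small $\xi$, the ratio of the two bounds is below $1-\kappa_0/e+\varepsilon$. ∎

### B.4 Proof of Proposition 3

The next lemma is also used for Proposition 4.

**Lemma 5 (Rounding with extra vouchers).** *Let $(a,c)$ be $(1,6/7)$ or $(1+\gamma/2,\,1)$. Every candidate of Algorithm 2 satisfies $s\le|\mathbf k_s|\le r$ and*

$$\Gamma_s(\mathbf k_s)\ge c\,\mathrm{OPT}_s-\varepsilon p_{\max}.$$

*Proof.* Applying Lemma 4 at $\mathbf x^\star$ shows that the computed point satisfies

$$c\,\mathbf p\cdot\mathbf x+L[g_c^\times](\mathbf x)\ge c\,\mathrm{OPT}_s-\varepsilon p_{\max}. \tag{10}$$

**The future-value term.** We first show that $g_c^\times(p)/p\le\sigma(p)$ for $0<p<\gamma/a$. Since $a\ge1\ge\gamma$,

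$$\sigma(p)=1+\frac{(a-c)p}{\gamma-ap}\ge1+\frac{a-c}{\gamma}\cdot\frac{p}{1-p}.$$

For $(a,c)=(1+\gamma/2,1)$, the right side is

$$1+\frac12\sum_{u\ge1}p^u\ge\sum_{u\ge0}\frac{p^u}{u+1}=\frac{g_1^\times(p)}{p}.$$

For $(a,c)=(1,6/7)$, the right side is at least $c+(1-c)/(1-p)$. It therefore suffices to show that

$$\psi(p):=\frac{1-p}{p}\big(-\ln(1-cp)-cp\big)\le\frac17.$$

The coefficients $b_u=c^{u+1}/(u+1)$ are decreasing, and

$$\psi(p)=b_1p-\sum_{u\ge2}(b_{u-1}-b_u)p^u,$$

so $\psi$ is concave on $[0,1]$. With $M=\ln(28/13)-15/28\in(0.2315,\,0.2316)$,

$$\psi(5/8)=\frac{3M}{5}<0.139,\qquad\psi'(5/8)=\frac{54}{91}-\frac{64M}{25}\in(0,\,0.001).$$

The tangent line at $5/8$ gives $\psi<0.14<1/7$ on $[0,1]$.

In both cases, $g_c^\times(\rho)/\rho$ is increasing and $\rho_{vj}\le p_v$. Hence $g_c^\times(\rho_{vj})\le\rho_{vj}\,\sigma(p_v)$ whenever $ap_v<\gamma$. Lemma 3 gives $\bar U(\mathbf y)\ge L[g_c^\times](\mathbf x)$.

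**Cost of the extra vouchers.** Since $\sigma\ge1$, we have $\mathbf y\ge\mathbf x$. Every voucher also satisfies

$$(\gamma-ap_v)y_v\le(\gamma-cp_v)x_v.$$

If $ap_v<\gamma$, this follows from the definition of $\sigma$. Otherwise it follows from $y_v\ge x_v$ and $a\ge c$. Summing gives $a\,\mathbf p\cdot\mathbf y-\gamma(|\mathbf y|-s)\ge c\,\mathbf p\cdot\mathbf x$.

By Lemma 2 and (10), the rounded allocation has $|\mathbf k|\ge s$ and

$$aA(\mathbf k)+U_s(\mathbf k)-\gamma(|\mathbf k|-s)\ge c\,\mathrm{OPT}_s-\varepsilon p_{\max}. \tag{11}$$

This proves the lemma when $|\mathbf k|\le r$.

**Exceeding the remaining budget.** Suppose $|\mathbf k|>r$. Let $q$ be the smallest success probability used by $\mathbf k^{\mathrm{top}}$. Then $\mathbf k^{\mathrm{top}}$ maximizes $A(\mathbf k')-q|\mathbf k'|$ over $\mathbb N^n$, so

$$A(\mathbf k^{\mathrm{top}})\ge A(\mathbf k')+q(r-|\mathbf k'|)\qquad\text{for all }\mathbf k'.$$

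Recall that $U_s\le\gamma(r-s)$. There are two cases.

- If $aq\le\gamma$, take $\mathbf k'=\mathbf k$. Then $aA(\mathbf k^{\mathrm{top}})\ge aA(\mathbf k)-\gamma(|\mathbf k|-r)$, which is at least the left side of (11).
- If $aq>\gamma$, take $\mathbf k'=\mathbf k^\star$. Then $aA(\mathbf k^{\mathrm{top}})\ge A(\mathbf k^\star)+\gamma(r-s)\ge\mathrm{OPT}_s$.

Since $\Gamma_s(\mathbf k^{\mathrm{top}})\ge aA(\mathbf k^{\mathrm{top}})$, the lemma follows. ∎

**Approximation guarantee.** Let $s\le s'=|\mathbf k|\le r$. For nondecreasing weights,

$$U_s(\mathbf k)-U_{s'}(\mathbf k)\le\gamma\sum_j\big(w_j(r-s)-w_j(r-s')\big)=\gamma(s'-s).$$

Also, $U_{s'}(\mathbf k)\ge0$. Thus $f_{|\mathbf k|}(\mathbf k)\ge\Gamma_s(\mathbf k)$ when $a=1$. By Lemma 5, the highest score is at least $(6/7-\varepsilon)\max_s\mathrm{OPT}_s$.

**Hardness for unrestricted weights.** Modify the construction of Section B.3 as follows.

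- Set $r=\lceil(s+n\Lambda)/(\gamma\xi)\rceil$.
- Add a feature $0$ with $\alpha_{i0}=1-\xi/r$ for all $i$.
- At remaining budget $r-s$, give feature $0$ a fraction $\xi$ of the weight. At every other budget, give it a fraction $1-\xi$. Spread the rest evenly over $[d]$.

Every action has $A\le n\Lambda\le\xi\gamma r$ and $1-\prod_i\tau_{i0}(k_i)\le\xi$. Hence $\mathrm{OPT}_{s'}\le3\xi\gamma r$ for all $s'\ne s$.

Since $s\le\xi r$, the estimates of Section B.3 give $\mathrm{OPT}_s\ge(1-4\xi)\gamma r$ in the Yes case. In the No case they give $\mathrm{OPT}_s\le(1-1/e+3\xi)\gamma r$. Taking $\xi$ small completes the proof. ∎

### B.5 Proof of Proposition 4

**Value of one voucher.** For every budget $u\ge0$ and every frontier,

$$V^\star(u+1,\mathcal F)\le V^\star(u,\mathcal F)+1. \tag{12}$$

To see this, simulate an optimal policy for budget $u+1$ and withhold its $(u+1)$-st voucher if that voucher is issued. The two processes agree until the round in which this happens. That round exhausts the budget, so at most one recruit is lost.

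**One round.** Put $a=1+\gamma/2$. At a nonterminal state $(r,\mathcal F)$, suppose Algorithm 2 returns $\mathbf k=\mathbf k_s$. The Bellman equation for $V^\star$, the accuracy assumption, and Lemma 5 give

$$V^\star(r,\mathcal F)\le\max_{s'}\mathrm{OPT}_{s'}+\gamma\delta\le\Gamma_s(\mathbf k)+\gamma\delta+\varepsilon.$$

Let $\mathcal F'$ be the frontier generated by $\mathbf k$. By the accuracy assumption and (12),

$$\begin{aligned}
U_s(\mathbf k)-\gamma(|\mathbf k|-s)&\le\gamma\,\mathbb E[V^\star(r-s,\mathcal F')]-\gamma(|\mathbf k|-s)+\gamma\delta\\
&\le\gamma\,\mathbb E[V^\star(r-|\mathbf k|,\mathcal F')]+\gamma\delta.
\end{aligned}$$

The last expression is nonnegative, so it also bounds the positive part in (4). Therefore

$$V^\star(r,\mathcal F)\le aA(\mathbf k)+\gamma\,\mathbb E[V^\star(r-|\mathbf k|,\mathcal F')]+2\gamma\delta+\varepsilon. \tag{13}$$

This also holds at terminal states and at states with $p_{\max}=0$, where $V^\star=0$.

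**Summing over rounds.** Each round spends at least one voucher, so the process ends within $B$ rounds. Apply (13) along the trajectory of $\pi$, multiply the inequality for round $t$ by $\gamma^t$, take expectations, and sum over $t=0,\dots,B-1$. The terms in $V^\star$ telescope, leaving

$$V^\star(B,\mathcal F_0)\le a\,V^\pi(B,\mathcal F_0)+(2\gamma\delta+\varepsilon)\sum_{t=0}^{B-1}\gamma^t.$$

Dividing by $a=(2+\gamma)/2$ proves the proposition. ∎
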